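# Unavoidable overshoot of learning coefficients for covariance matrices with almost duplicated eigenvalues

Claude

*Autonomous unpublished manuscript*

Near duplicated eigenvalues, the learning coefficient of a covariance estimator can rise above its regular value, half the number of parameters. This paper determines when a better estimator can remove this overshoot at large normalized eigenvalue gaps. We consider Gaussian data, Stein's loss and known eigenvalue multiplicities. The dimension is fixed, the sample size $N$ tends to infinity, and the gaps are of order $N^{-1/2}$. If two adjacent multiplicities form one of ten exceptional pairs, every estimator overshoots at arbitrarily large normalized gaps. For every other pattern, an explicit estimator stays below the regular value once the normalized gaps exceed a constant. In the spiked model of dimension $D$, the first case occurs exactly when $3\le D\le7$, and we find the optimal leading term of the overshoot. In that model, no condition on the gap is needed when $D$ is sufficiently large.

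**Keywords:** Covariance matrix, Learning coefficient, Minimax lower bound, Hardy inequality

## I. INTRODUCTION

Covariance models with repeated eigenvalues underlie principal component analysis and subspace methods. They include the spiked model and probabilistic PCA [2, 3]. Such a model becomes singular where two of its distinct eigenvalues merge, and the usual parameter count no longer describes the estimation error there.

Shimomura and Ikeda [1] studied this effect through the learning coefficient, the constant in the $1/N$ term of the risk. They proposed an empirical Bayes estimator for the spiked model and evaluated it in two dimensions. As the normalized eigenvalue gap grows, its coefficient passes above the regular value and then returns to it. Their analysis leaves open what happens in higher dimensions, and whether another estimator could avoid the overshoot.

Several earlier results bear on this question. Watanabe and Amari [4] found an overshoot for Bayesian prediction in a layered model, which disappears when the input dimension exceeds three. This concerns one procedure. Butler and Levit [5], continuing Levit's second-order theory, expanded the Bayes risk of a normal mean on a compact manifold and reduced second-order minimaxity to an eigenvalue problem. Donoho and Feldman [6] found optimal eigenvalue shrinkers as the dimension tends to infinity, a limit that does not settle the question in any fixed dimension.

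We treat all estimators and all multiplicity patterns. The second-order risk is governed by particles on a line, whose positions are the eigenvalues and whose masses are the multiplicities. This reduction follows the idea of [5]. We prove it directly, because our models are not compact and the remainder must be uniform. The overshoot can be removed at large gaps precisely when a Hardy inequality holds for these particles. For unit masses, that inequality is due to Hoffmann-Ostenhof et al. [7, Theorem 2.5]. We decide it for every ordered sequence of multiplicities and show that it fails only through ten adjacent pairs. To our knowledge, this classification and the resulting threshold $D=8$ for the spiked model are new.

## II. PRELIMINARIES

Let $X_1,\dots,X_N$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^D$, and let $S=N^{-1}\sum_iX_iX_i^T$. Fix a *pattern* $(m_1,\dots,m_s)$ of positive integers with sum $D$, where $s\ge2$. Let $\mathcal M$ consist of the matrices

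$$M=\sum_{a=1}^s\lambda_aP_a,\qquad \lambda_1>\dots>\lambda_s, \tag{1}$$

where the $P_a$ are orthogonal projections of ranks $m_a$ with sum $I$. The number of parameters is $d=s+\sum_{a<b}m_am_b$. The spiked model has pattern $(1,D-1)$. We write

$$\lambda_{ab}=\lambda_a-\lambda_b,\qquad \rho=\min_a\lambda_{a,a+1},\qquad c=\sqrt2\,\rho .$$

The true covariance is $\Sigma=I+\varepsilon M$ with $\varepsilon=\sqrt{2/N}$, so $c$ is asymptotically the normalized eigenvalue ratio used in [1]. The loss is Stein's loss,

$$L(\Sigma,\hat\Sigma)=\tfrac12\big(\operatorname{tr}\Sigma^{-1}\hat\Sigma-\log\det\Sigma^{-1}\hat\Sigma-D\big). \tag{2}$$

An *estimator* is any sequence of positive definite statistics. Its learning coefficient, and the minimax coefficient, are

$$\kappa(M)=\limsup_{N\to\infty}N\,E[L(\Sigma,\hat\Sigma)],\qquad 
\kappa^*(c_0)=\inf_{\hat\Sigma}\ \sup_{M\in\mathcal M,\ c\ge c_0}\kappa(M). \tag{3}$$

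The regular value is $d/2$.

We use $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, and $\|\cdot\|$ for the operator norm. The limit problem is to estimate $M$ from $Y=M+W$, where $W$ is a standard Gaussian vector in the space of symmetric matrices. Its diagonal entries have variance $1$ and its other entries have variance $1/2$. A rule $\delta$ has risk $R_\delta(M)=E|\delta(Y)-M|^2$ and defines the estimator

$$\hat\Sigma_\delta=\exp\{\varepsilon\,\delta(\varepsilon^{-1}\log S)\}. \tag{4}$$

Let $\ell_1\ge\dots\ge\ell_D$ and $u_1,\dots,u_D$ be the eigenvalues and eigenvectors of $Y$. Split the indices into consecutive blocks $I_a$ of sizes $m_a$. Let $\bar\ell_a$ be the mean eigenvalue of block $a$, and put

$$Q_a=\sum_{i\in I_a}u_iu_i^T,\qquad \Pi=\sum_a\bar\ell_aQ_a .$$

## III. MAIN RESULTS

Define

$$g(p,q)=\frac{pq(6-p-q)}4+\frac{p+q}2,\qquad \Delta(p,q)=g(p,q)-\frac1p-\frac1q. \tag{5}$$

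An unordered pair is *exceptional* if $\Delta(p,q)>0$. By Section III-B, the exceptional pairs are

$$(1,2),\ (1,3),\ (1,4),\ (1,5),\ (1,6),\ (2,2),\ (2,3),\ (2,4),\ (2,5),\ (3,3).$$

**Theorem 1.** *Fix any pattern.*

*(i) Suppose that some adjacent pair $(m_a,m_{a+1})$ is exceptional. There are constants $C_1,C_2>0$, depending on the pattern, such that*

$$\frac{C_1}{c_0^2}\le\kappa^*(c_0)-\frac d2\le\frac{C_2}{c_0^2}\qquad\text{for all }c_0\ge1 .$$

*In particular, every estimator has $\kappa(M)>d/2$ at matrices $M$ with arbitrarily large $c$.*

*(ii) Suppose that no adjacent pair is exceptional. There are an explicit estimator, equivariant under rotation and scaling, and a constant $c_1$ depending on the pattern, such that $\kappa(M)<d/2$ whenever $c\ge c_1$. Moreover, $\kappa^*(c_0)=d/2$ for all $c_0\ge c_1$.*

For example, probabilistic PCA with distinct spikes has pattern $(1,\dots,1,q)$. It falls under (i) exactly when $2\le q\le6$, whatever the number of spikes. The order of the multiplicities also matters: $(3,3,4)$ falls under (i), and $(3,4,3)$ under (ii).

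With two distinct eigenvalues, the best possible overshoot is determined exactly.

**Corollary 2.** *For the pattern $(p,q)$,*

$$\min_{\hat\Sigma}\ \limsup_{M\in\mathcal M,\ c\to\infty}\ c^2\Big(\kappa(M)-\frac d2\Big)=\Delta(p,q).$$

*For the spiked model this constant is*

$$\Delta(1,D-1)=\frac{(D-2)(8D-D^2-3)}{4(D-1)}, \tag{6}$$

*which is zero for $D=2$, positive for $3\le D\le7$, and negative for $D\ge8$.*

In the spiked model of large dimension, the restriction on $c$ can be dropped. We use the Frobenius shrinker of [6], adapted to an unknown noise level.

**Theorem 3.** *For the pattern $(1,D-1)$, put $x=\bar\ell_1-\bar\ell_2$ and*

$$\delta(Y)=\frac{\operatorname{tr}Y}{D}I+f(x)\Big(u_1u_1^T-\frac ID\Big),\qquad f(x)=\sqrt{(x^2-2D)_+}. \tag{7}$$

*There is an absolute constant $D_0$ such that, for $D\ge D_0$, the estimator $\hat\Sigma_\delta$ satisfies $\kappa(M)<(D+1)/2$ for every $M\in\mathcal M$. Consequently, $\kappa^*(0)=(D+1)/2$.*

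### A) Derivation of learning coefficient

Theorem 1 and Corollary 2 follow from four propositions. These and Theorem 3 are proved in the Appendix. The first is a standard passage to the limit problem.

**Proposition 4.** *(i) Suppose that $\delta$ is continuous almost everywhere and that the eigenvalues of $\delta(Y)$ lie within a fixed distance of $[\ell_D,\ell_1]$. Then $\hat\Sigma_\delta$ has $2\kappa(M)=R_\delta(M)$.*

*(ii) For every estimator and every compactly supported prior on $\mathcal M$, the prior mean of $2\kappa$ is at least the Bayes risk in the limit problem.*

Let $\mathcal C=\{\lambda_1>\dots>\lambda_s\}$ and $\partial_a=\partial/\partial\lambda_a$. Call a smooth field $v:\mathcal C\to\mathbb R^s$ *tame* if it is invariant under a common shift of the $\lambda_a$ and its derivatives of order $k\le2$ are $O(\rho^{-1-k})$ for $\rho\ge1$. Put $\Gamma_a=\sum_{b\ne a}m_b/\lambda_{ab}$ and

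$$\delta_v(Y)=\Pi-\sum_at_a(\bar\ell)\,Q_a,\qquad t_a=\Gamma_a-\frac{v_a}{m_a}, \tag{8}$$

with $t_a$ replaced by $0$ when $\rho(\bar\ell)<1$. This rule satisfies Proposition 4(i), and $\hat\Sigma_{\delta_v}$ is equivariant under rotation and scaling. Define

$$V=\sum_{a<b}\frac{g(m_a,m_b)}{\lambda_{ab}^2},\qquad 
\mathcal E_v=V+\sum_a\frac{v_a^2+2\partial_av_a}{m_a}. \tag{9}$$

**Proposition 5.** *For a tame field $v$, we have $R_{\delta_v}(M)=d+\mathcal E_v(\lambda)+O(\rho^{-3})$ as $\rho\to\infty$, uniformly on $\mathcal M$.*

**Proposition 6.** *Let $\psi\in C_c^\infty(\mathcal C)$ with $\int\psi^2=1$. Give $\lambda$ the prior density $\tau^{-s}\psi(\lambda/\tau)^2$, and give the eigenvectors an independent Haar distribution. As $\tau\to\infty$, the Bayes risk is at least $d+\tau^{-2}\mathcal H(\psi)-O(\tau^{-3})$, where*

$$\mathcal H(\psi)=\int\Big(V\psi^2-4\sum_a\frac{(\partial_a\psi)^2}{m_a}\Big)d\lambda .$$

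**Proposition 7.** *If no adjacent pair is exceptional, there is an explicit tame field $v$ with $\mathcal E_v\le-\rho^{-5/2}/63+O(\rho^{-3})$.*

*Proof of Theorem 1 and Corollary 2.* Propositions 4(ii) and 6, with $\tau\to\infty$, give $\kappa^*(c_0)\ge d/2$ for every $c_0$. Propositions 4(i), 5 and 7 then give Theorem 1(ii).

For the lower bound in (i), let $(p,q)=(m_a,m_{a+1})$. Use the coordinates $x=\lambda_{a,a+1}$ and $y\in\mathbb R^{s-1}$, where $y$ is obtained from $\lambda$ by replacing $\lambda_a,\lambda_{a+1}$ with $z=(p\lambda_a+q\lambda_{a+1})/(p+q)$. Then

$$\frac{(\partial_a\psi)^2}p+\frac{(\partial_{a+1}\psi)^2}q=\Big(\frac1p+\frac1q\Big)(\partial_x\psi)^2+\frac{(\partial_z\psi)^2}{p+q}.$$

Take $\psi_h=h^{-1/2}\phi(x/h)\,\omega(y)$. Here $\phi\in C_c^\infty(0,\infty)$, the smooth function $\omega$ has compact support in the strictly decreasing vectors, and both have unit $L^2$ norm. As $h\to0$,

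$$\mathcal H(\psi_h)=h^{-2}\Big[g(p,q)\int\frac{\phi^2}{x^2}-4\Big(\frac1p+\frac1q\Big)\int\phi'^2\Big]+O(1). \tag{10}$$

The classical Hardy inequality is sharp: the infimum of $4\int\phi'^2\big/\int(\phi^2/x^2)$ is $1$. Hence $\Delta(p,q)>0$ allows us to fix $\psi$ with $\mathcal H(\psi)>0$. Choose $\tau$ proportional to $c_0$, so that the prior is supported in $\{c\ge c_0\}$. This proves the lower bound for large $c_0$. Proposition 5 with $v=0$ proves the upper bound for large $c_0$. Both extend to $c_0\ge1$, because $\kappa^*$ is nonincreasing and the estimator $S$ shows that it is finite.

For Corollary 2, the field $v=(1/\rho,-1/\rho)$ has $\mathcal E_v=\Delta(p,q)/\rho^2$, so it attains the stated value. Conversely, suppose that $2\kappa\le d+A/\rho^2$ for all large $\rho$. Propositions 4(ii) and 6 give $A\int\psi^2/\rho^2\ge\mathcal H(\psi)$ for every $\psi$. By (10) and the sharpness of Hardy's inequality, $A\ge\Delta(p,q)$. ∎

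### B) Numerical values

The function $g$ is symmetric and takes the following values.

| $p\backslash q$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| 1 | 2 | 3 | 3.5 | 3.5 | 3 | 2 | 0.5 | −1.5 |
| 2 | | 4 | 4 | 3 | 1 | −2 | −6 | −11 |
| 3 | | | 3 | 0.5 | −3.5 | −9 | −16 | −24.5 |
| 4 | | | | −4 | −10.5 | −19 | −29.5 | −42 |

Also $g(5,5)=-20$ and $g(7,7)=-91$. Since

$$g(p,q+1)-g(p,q)=\tfrac14p(5-p-2q)+\tfrac12,$$

$g$ decreases in each argument once that argument is at least $4$. Comparison with $1/p+1/q$ gives the ten exceptional pairs. For $D=2,\dots,8$, the constant (6) equals

$$0,\quad \tfrac32,\quad \tfrac{13}6,\quad \tfrac94,\quad \tfrac95,\quad \tfrac56,\quad -\tfrac9{14}.$$

## IV. DISCUSSION

The overshoot studied in [1] is, for some covariance models, a property of the model itself. In the spiked model with $3\le D\le7$, no estimator can keep its learning coefficient at or below the regular value, even if it is required to do so only at large gaps. The threshold comes from two competing terms:

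$$\Delta(1,D-1)=\frac34(D-2)(D+1)-\frac{D(D-2)^2}{D-1}.$$

The first is the cost of the curvature of the model, which the projection $\Pi$ pays in full. The second is the largest gain available from shrinkage of James–Stein type. The gain first exceeds the cost at $D=8$.

Our results assume known multiplicities and take $N\to\infty$ before any other limit. The constant $C_1$ may be small, and we have not computed $c_1$ or $D_0$. It remains open whether an estimator without overshoot at any gap exists in the spiked model for every $D\ge8$.

## APPENDIX

We repeatedly use the cancellation familiar from Calogero's model [9]. For any weights $\theta_a$,

$$\sum_a\theta_a\Big(\sum_{b\ne a}\frac{\theta_b}{\lambda_{ab}}\Big)^2=\sum_{a\ne b}\frac{\theta_a\theta_b^2}{\lambda_{ab}^2}. \tag{A.1}$$

Indeed, for three distinct indices, the cyclic sum of $1/(\lambda_{ab}\lambda_{ab'})$ vanishes.

### Proof of Proposition 4

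The Wishart density of $Y_N=(S-I)/\varepsilon$ converges pointwise to the density of $M+W$. By Scheffé's lemma, the laws converge in total variation. Taylor expansion gives

$$2N\,L(I+\varepsilon M,I+\varepsilon H)=|H-M|^2+o(1) \tag{A.2}$$

uniformly for bounded $H$ and $M$.

(i) The matrix $\varepsilon^{-1}\log S$ also converges in law to $Y$. Hence $2NL$ converges in law to $|\delta(Y)-M|^2$. By the eigenvalue assumption and $t-1-\log t\le(t-1)^2/t$, the quantity $NL$ is bounded by a fixed polynomial in $\|Y_N\|$ and $\|S^{-1}\|$. Each moment of these variables is bounded for large $N$, which gives uniform integrability.

(ii) Let the ball of radius $r$ about $0$ contain the support of the prior, and let $H_N$ be the projection of $(\hat\Sigma-I)/\varepsilon$ onto this ball. Then $2NL\ge|H_N-M|^2-o(1)$ uniformly. This is trivial when $2NL>4r^2$. Otherwise $(\hat\Sigma-I)/\varepsilon$ is bounded and (A.2) applies.

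By sufficiency and Jensen's inequality, we may replace $H_N$ by a function of $Y_N$ with values in the same ball. The squared error is at most $4r^2$, so convergence in total variation bounds its prior mean below by the limiting Bayes risk minus $o(1)$. The reverse Fatou lemma completes the proof. ∎

### Proof of Proposition 5

**An identity for the risk.** Matrix entries refer to the basis $(u_i)$. For a matrix supported on one block, let $^\circ$ denote its traceless part on that block. For $i\in I_a$, put $\nu_i=\ell_i-\bar\ell_a$ and $G_i=\sum_{j\notin I_a}(\ell_i-\ell_j)^{-1}$. Define

$$J=Y-\Pi,\qquad B=\sum_a(Q_aMQ_a)^\circ,\qquad T=\sum_at_a(\bar\ell)Q_a .$$

The Hoffman–Wielandt inequality gives $|J|\le|W|$. We have $\langle J,T\rangle=0$ and

$$|J|^2=\langle J,W\rangle+\langle J,M\rangle,\qquad \langle J,M\rangle=\langle Y,B\rangle=\langle W,B\rangle+|B|^2 .$$

Hence, for $\delta=\Pi-T$,

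$$|\delta-M|^2=|W|^2-\langle W,J-B+2T\rangle+|B|^2+|T|^2 .$$

Where the blocks of eigenvalues are separated, let $Z(Y)$ be a smooth field commuting with every $Q_a$. Differentiate $[Z,Q_a]=0$ in the direction $u_iu_j^T+u_ju_i^T$, with $i\in I_a$ and $j\notin I_a$. This direction contributes $(Z_{ii}-Z_{jj})/(\ell_i-\ell_j)$ to $\operatorname{div}Z$. These contributions sum to $\sum_iZ_{ii}G_i$.

In block-diagonal directions the $Q_a$ do not move. Those directions contribute $n-d$ for $J$, zero for $B$, and $\sum_a\partial_at_a$ for $T$, where $n=D(D+1)/2$.

Fix $0<\zeta\le1/8$. Let $\chi=\chi_0(\|W\|/(\zeta\rho))$, where $\chi_0$ equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$, and is linear in between. Weyl's inequality $|\ell_i-\lambda_a|\le\|W\|$, for $i\in I_a$, separates the blocks on the support of $\chi$. Stein's lemma [8] gives

$$R_\delta=d+E\,\chi\Big[|B|^2-\sum_i(\nu_i-B_{ii})G_i+|T|^2-2\sum_iT_{ii}G_i-2\sum_a\partial_at_a\Big]+\mathrm{err}, \tag{A.3}$$

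$$\mathrm{err}=E(1-\chi)\big(|\delta-M|^2-|W|^2+n-d\big)-E\langle\nabla\chi,J-B+2T\rangle .$$

**Expansion.** For random quantities, $O(\rho^{-k})$ now means a bound $C\rho^{-k}(1+|W|)^C$. For $i\in I_a$ and $b\ne a$, the eigenvalue equation gives

$$\lambda_{ab}P_bu_i=P_bWu_i-(\ell_i-\lambda_a)P_bu_i,\qquad |P_bu_i|\le\frac{2\|W\|}{|\lambda_{ab}|}. \tag{A.4}$$

Thus $Q_a-P_a=O(\rho^{-1})$. Using $Q_aMQ_a=\lambda_aQ_a-\sum_{b\ne a}\lambda_{ab}Q_aP_bQ_a$, we obtain

$$Q_aJQ_a=(P_aWP_a)^\circ+O(\rho^{-1}),\qquad 
B=-\sum_{a\ne b}\frac{(P_aWP_bWP_a)^\circ}{\lambda_{ab}}+O(\rho^{-2}).$$

Gaussian tails make both $\mathrm{err}$ and the effect of $\chi$ on the moments below $O(\rho^{-3})$.

For $z\sim\mathcal N(0,I_p/2)$, we have $E|(zz^T)^\circ|^2=(p-1)(p+2)/4$. Independence and orthogonality therefore give $E|B|^2=U/4+O(\rho^{-3})$, where

$$U=\sum_{a\ne b}\frac{m_b(m_a-1)(m_a+2)}{\lambda_{ab}^2}.$$

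Since the $\nu_j$ sum to zero in each block, on the support of $\chi$ we have

$$G_i=\Gamma_a(\bar\ell)-\nu_i\sum_{b\ne a}\frac{m_b}{\lambda_{ab}^2}+O(\rho^{-3}).$$

Also $E|(P_aWP_a)^\circ|^2=(m_a-1)(m_a+2)/2$. The second term in (A.3) thus contributes $U/2+O(\rho^{-3})$. Up to the same error, the last three terms contribute

$$\sum_a\big(m_at_a^2-2m_at_a\Gamma_a-2\partial_at_a\big)
=\sum_a\Big(\frac{v_a^2+2\partial_av_a}{m_a}-m_a\Gamma_a^2-2\partial_a\Gamma_a\Big),$$

evaluated at $\lambda$. By (A.1), the coefficient of $\lambda_{ab}^{-2}$ in $3U/4-\sum_a(m_a\Gamma_a^2+2\partial_a\Gamma_a)$, for $(m_a,m_b)=(p,q)$, is

$$\tfrac34\big[q(p-1)(p+2)+p(q-1)(q+2)\big]-pq(p+q)+2(p+q)=g(p,q).\qquad∎$$

### Proof of Proposition 6

Let $\pi$ be the prior density of $\lambda$, and put $\xi_a=\partial_a\log\pi$. On the support of $\pi$, all gaps are of order $\tau$. Write $X\approx X'$ if $E[X-X'\mid Y]$ has $L^2$ norm $O(\tau^{-2})$. Put $o_{ib}=|P_bu_i|^2$.

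Given $(Y,\lambda)$, the projections have density proportional to $e^{\langle Y,M\rangle}$ with respect to their invariant law. Take $i\in I_a$ and $j\in I_b$ with $a\ne b$. Integration by parts along rotations in the plane of $u_i,u_j$ gives

$$E\big[(P_b)_{jj}-(P_b)_{ii}+2(\ell_i-\ell_j)M_{ij}(P_b)_{ij}\,\big|\,Y,\lambda\big]=0 .$$

By (A.4),

$$(P_b)_{jj}-(P_b)_{ii}=1+O(\tau^{-2}),\qquad M_{ij}=-\lambda_{ab}(P_b)_{ij}+O(\tau^{-1}),$$

$$(P_b)_{ij}=O(\tau^{-1}),\qquad o_{ib}=\sum_{j\in I_b}(P_b)_{ij}^2+O(\tau^{-4}).$$

It follows that

$$\lambda_{ab}\,o_{ib}\approx\frac{m_b}{2\lambda_{ab}}. \tag{A.5}$$

Integration by parts in $\lambda_a$ gives $E[\operatorname{tr}P_a(Y-\lambda_aI)+\xi_a\mid Y]=0$. Moreover,

$$\operatorname{tr}P_a(Y-\lambda_aI)=m_a(\bar\ell_a-\lambda_a)-\sum_{b\ne a}\sum_{j\in I_b}\lambda_{ab}\,o_{ja}+O(\tau^{-2}).$$

With (A.5), this yields $\lambda_a-\bar\ell_a\approx\xi_a/m_a-\Gamma_a/2$. Since $M_{ii}=\lambda_a-\sum_{b\ne a}\lambda_{ab}o_{ib}$, a second use of (A.5) gives

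$$M_{ii}-\bar\ell_a\approx\xi_a/m_a-\Gamma_a .$$

By orthogonal invariance, $E[M\mid Y]$ is diagonal in the basis $(u_i)$. Both $\xi_a$ and $\Gamma_a$ have $L^2$ norm $O(\tau^{-1})$. Jensen's inequality and $E[\xi_a\Gamma_a]=-E[\partial_a\Gamma_a]$ now give

$$E\big|E[M\mid Y]-\Pi\big|^2\le E\sum_a\Big(\frac{\xi_a^2}{m_a}+m_a\Gamma_a^2+2\partial_a\Gamma_a\Big)+O(\tau^{-3}).$$

Proposition 5 with $v_a=m_a\Gamma_a$ gives

$$E|\Pi-M|^2=d+E\Big[V+\sum_a(m_a\Gamma_a^2+2\partial_a\Gamma_a)\Big]+O(\tau^{-3}).$$

The Bayes risk equals $E|\Pi-M|^2-E|E[M\mid Y]-\Pi|^2$. Finally, $E[V-\sum_a\xi_a^2/m_a]=\tau^{-2}\mathcal H(\psi)$. ∎

### Proof of Proposition 7

Call an index $a$ *simple* if $m_a=1$, *light* if $m_a\in\{2,3\}$, and *heavy* if $m_a\ge4$. A *run* is a maximal interval of simple indices. The hypothesis says that a neighbor of a run has multiplicity at least $7$, a neighbor of a $2$ has multiplicity at least $6$, and a neighbor of a $3$ has multiplicity at least $4$.

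Put $w_{ab}=\lambda_{ab}^{-2}$. Give simple, light and heavy indices the weights $\theta_a=1/3$, $0$ and $2/3$, respectively. Let $F_a=\sum_{b\ne a}\theta_b/\lambda_{ab}$. For $i$ in a run $r$, let $A_i=\sum_{j\in r\setminus\{i\}}1/\lambda_{ij}$. Define

$$v_a=\begin{cases}F_a+\frac23A_a,&m_a=1,\\[2pt] \frac43\big(\lambda_{a,a+1}^{-1}+\lambda_{a,a-1}^{-1}\big),&m_a\in\{3,4\},\\[2pt] \frac{11}3F_a,&m_a=7,\\[2pt] 0,&\text{otherwise.}\end{cases}$$

Here and below, terms involving a missing neighbor are omitted. Write $K_a=(v_a^2+2\partial_av_a)/m_a$. We first prove

$$\mathcal E_v\le-\frac1{63}\sum_{a:\ (m_a,m_{a+1})\ne(1,1)}w_{a,a+1}. \tag{A.6}$$

**Step 1: expansion.** For a run $r$ and $b\notin r$, put

$$\sigma_{rb}=\sum_{i\in r}|\lambda_{ib}|^{-1},\qquad h_{rb}=\sum_{i\in r}w_{ib}\le\sigma_{rb}^2 .$$

We have $\sum_{i\in r}A_i^2=2\sum_{i<j\in r}w_{ij}$ by (A.1), and pairing terms gives $2\sum_{i\in r}A_i/\lambda_{ib}=h_{rb}-\sigma_{rb}^2$. Therefore

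$$\sum_{i\in r}K_i=\sum_{i\in r}F_i^2-\frac{20}9\sum_{i<j\in r}w_{ij}-\sum_{b\notin r}\theta_b\Big(\frac23\sigma_{rb}^2+\frac43h_{rb}\Big).$$

For $m_a=7$, we have $K_a\le2F_a^2-\frac{22}{63}\sum_{i\text{ simple}}w_{ia}$.

By (A.1), $\sum_{\rm simple}F_i^2+2\sum_{\rm heavy}F_a^2$ is a sum of terms $w_{ab}$ over unordered pairs. The coefficient is $2/9$ for two simple indices, $2/3$ for a simple and a heavy index, and $16/9$ for two heavy indices.

After adding $V$, the pairs within a run cancel. Splitting each pair of simple indices in different runs equally between those runs, we obtain

$$\mathcal E_v\le\sum_r\sum_{b\notin r}\Phi_{rb}+\sum_{\substack{a<b\\ \text{not simple}}}g(m_a,m_b)w_{ab}+\frac{16}9\sum_{\substack{a<b\\ \text{heavy}}}w_{ab}+\sum_{m_a\in\{3,4\}}K_a, \tag{A.7}$$

where, with $h=h_{rb}$ and $\sigma=\sigma_{rb}$,

$$\Phi_{rb}=\begin{cases}\frac23h-\frac29\sigma^2,&b\text{ simple},\\[2pt] g(1,m_b)\,h,&b\text{ light},\\[2pt] \big(g(1,m_b)-\frac29-\frac{22}{63}\mathbf 1_{m_b=7}\big)h-\frac49\sigma^2,&b\text{ heavy}.\end{cases}$$

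For $m_a\in\{3,4\}$, direct differentiation and $1/(xy)\ge4/(x+y)^2$ give

$$K_a\le-\frac8{9m_a}(w_{a-1,a}+w_{a,a+1})-\frac{128}{9m_a}\,w_{a-1,a+1}. \tag{A.8}$$

**Step 2: the runs.** Let $r,r'$ be different runs, and let $b$ be the heavy neighbor of $r'$ on the side of $r$. For $j\in r$, we have $h_{r'j}\le\sigma_{r'j}\sqrt{w_{jb}}$. Maximizing over $\sigma_{r'j}$ gives $\Phi_{r'j}\le w_{jb}/2$. Hence $\sum_{j\in r}\Phi_{r'j}\le h_{rb}/2$, and we attach this sum to the pair $(r,b)$.

For a light index $j$, let $b$ be its neighbor on the side of $r$. We attach $\Phi_{rj}\le\frac72h_{rj}\le\frac72h_{rb}$ to $(r,b)$.

Each pair of a run $r$ and a heavy index $b$ receives at most one attachment, from whatever lies immediately behind $b$ as seen from $r$. We bound the total of $\Phi_{rb}$ and its attachment.

Suppose that $b$ is not adjacent to $r$. Let $a$ be the neighbor of $r$ on the side of $b$, so $m_a\ge7$ and $h\le\sigma\sqrt{w_{ab}}$. The total is at most

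$$\tfrac{61}9h-\tfrac49\sigma^2\le26\,w_{ab}. \tag{A.9}$$

Suppose that $b$ is adjacent to $r$. Then $m_b\ge7$, and $\Phi_{rb}\le-\frac1{14}h-\frac49\sigma^2$. With no attachment, or with an attached run, the total is at most $(\frac37-\frac49)h=-h/63$. For an attached light index $j$, the inequality $(x+y)^2\ge4xy$ gives

$$\tfrac72h_{rj}\le\tfrac78\sigma\sqrt{w_{bj}}\le\tfrac49\sigma^2+\tfrac12w_{bj}.$$

The total is then at most

$$-\tfrac1{14}h+\tfrac12w_{bj}. \tag{A.10}$$

**Step 3: two heavy indices.** For heavy $a<b$, collect the term $g(m_a,m_b)w_{ab}$ and the bounds (A.9) belonging to this pair. Also collect the interactions $(a-1,b)$, $(a,b+1)$ and $(a-1,b+1)$, whenever the outer indices involved are light. In these interactions, drop negative terms and bound each $w$ by $w_{ab}$. The resulting coefficient of $w_{ab}$ has the following upper bounds.

| Case | Bound |
|---|---|
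| Runs at both $a-1$ and $b+1$ | $-91+52$ |
| A run at exactly one of them | $-29.5+26$ |
| No such run, $m_a+m_b\ge10$ | $-19+3+3+4$ |
| $\{m_a,m_b\}=\{4,5\}$ | $-10.5+0.5+0.5+3$ |
| $m_a=m_b=4$ | $-4+0.5+0.5+3=0$ |

In the second row, a light index interacts negatively with the multiplicity that is at least $7$. In the last two rows, any light neighbor has multiplicity $3$.

Thus every coefficient is nonpositive, and it is at most $-3$ except in the last row. We can also obtain $-3$ in that row when no heavy index lies between $a$ and $b$. There are two possibilities.

* A single $3$ lies between them. The last term of (A.8) at that index supplies $-\frac{128}{27}w_{ab}$.
* We have $b=a+1$. If $a-1$ is light, its collected interactions total at most $\frac72w_{a-1,b}$. If $b+1$ is light, the remaining interaction is $\frac12w_{a,b+1}$. The last terms of (A.8) at $a$ and $b$, with coefficient $-32/9$, absorb these. The term $-4w_{ab}$ is left intact.

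Let $z_1,z_2,\dots$ be the distances between consecutive heavy eigenvalues. By convexity, $(z_k+\dots+z_{k+l-1})^{-2}\le l^{-3}\sum_{i=k}^{k+l-1}z_i^{-2}$. Each $z_i$ occurs in at most $l$ windows of length $l$, so

$$\frac{16}9\sum_{a<b\text{ heavy}}w_{ab}\le\frac{16}9\cdot\frac{\pi^2}6\sum_iz_i^{-2}\le2.93\sum_iz_i^{-2}.$$

This leaves at most $-0.07\sum_iz_i^{-2}$.

**Step 4: light neighbors.** The remaining interactions are those of a heavy index $b$ with a light neighbor $j$, and those of two light indices on either side of $b$.

If $m_b=4$, any light neighbor has multiplicity $3$. By (A.8), the coefficient of $w_{bj}$ is at most $\frac12-\frac8{27}-\frac29=-\frac1{54}$. If both neighbors are light, their interaction $3w_{b-1,b+1}$ is absorbed by the last term of (A.8) at $b$. That term was not used in Step 3, where one neighbor was heavy.

If $m_b\ge5$, then $g(m_b,m_j)\le-2$. At most $\frac12w_{bj}$ must be added. It comes either from (A.10) or from $4w_{b-1,b+1}\le\frac12(w_{b-1,b}+w_{b,b+1})$.

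All positive terms in (A.7) have now been absorbed. Every adjacent gap other than those of type $(1,1)$ retains a coefficient of at most $-1/63$. This proves (A.6).

**Step 5: gaps within runs.** Write $x_a=\lambda_{a,a+1}$, and let $e_a$ be the coordinate vectors. Put

$$\beta=\sum_{a:\ m_a=m_{a+1}=1}x_a^{-3/2}(e_a-e_{a+1}).$$

For such an $a$, we have $v_a-v_{a+1}\le2/x_a$. Indeed, every other index $b$ enters both components with the same nonnegative weight, and $1/\lambda_{ab}<1/\lambda_{a+1,b}$. Hence

$$\mathcal E_{v+\beta}-\mathcal E_v=|\beta|^2+2v\cdot\beta+2\operatorname{div}\beta\le O(\rho^{-3})+(4-6)\sum_{a:\ m_a=m_{a+1}=1}x_a^{-5/2}.$$

Together with (A.6), this shows that the tame field $v+\beta$ has the required property. ∎

### Proof of Theorem 3

By Proposition 4(i) and $\kappa^*\ge d/2$, it suffices to prove $R_\delta<D+1$. By shift equivariance, take $M=\rho u_0u_0^T$ with $|u_0|=1$. Put $k=D-1$ and $t=x-f(x)$. Then $\delta=\Pi-T$ with $T=t(u_1u_1^T-I/D)$. The $O$-constants in this proof are absolute.

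**Large gaps.** Suppose that $\rho\ge10\sqrt D/\zeta$, and use (A.3). On the support of $\chi$, both $x$ and all $\ell_1-\ell_j$, $j\ge2$, equal $\rho(1+O(\zeta))$. Also $t=(D/\rho)(1+O(\zeta))$ and $t'=O(D/\rho^2)$. The last three terms of (A.3) are therefore

$$\frac kDt^2-2tG_1-2t'=\frac{D^2}{\rho^2}\big(-1+O(\zeta)+O(D^{-1})\big).$$

The equation $(\ell_1I-P_2WP_2)P_2u_1=(u_1^Tu_0)P_2Wu_0$ gives

$$|B|\le\rho|P_2u_1|^2\le(1+O(\zeta))\,|P_2Wu_0|^2/\rho .$$

Hence $E\chi|B|^2\le(1+O(\zeta))\,k(k+2)/(4\rho^2)$. Since $\sum_{j\ge2}(\nu_j-B_{jj})=0$,

$$-\sum_i(\nu_i-B_{ii})G_i=\sum_{j\ge2}\frac{(\nu_j-B_{jj})\nu_j}{x(x-\nu_j)}\le(1+O(\zeta))\frac{|W|^2+|W||B|}{\rho^2}.$$

Here $E|W|^2=D(D+1)/2$ and $E\chi|W||B|=O(\zeta D^2)$. Altogether,

$$R_\delta-(D+1)\le\frac{D^2}{\rho^2}\Big(\frac14+\frac12-1+O(\zeta)+O(D^{-1})\Big)+\mathrm{err}.$$

Fix $\zeta$ small. The bound $P(\|W\|\ge\sqrt{2D}+y)\le2e^{-y^2/2}$ [10] gives $P(\|W\|\ge\zeta\rho/2)\le2e^{-\zeta^2\rho^2/18}$. The integrands in $\mathrm{err}$ vanish off this event. Their second moments are polynomially bounded in $\rho$, because $|T|\le\sqrt{2D}$, $|B|\le\rho$ and $D\le\rho^2$. Thus $\mathrm{err}=o(\rho^{-2})$ uniformly as $D\to\infty$, and $R_\delta<D+1$ in this range for large $D$.

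**Remaining gaps.** If the claim failed for arbitrarily large $D$, it would fail along a sequence with $\rho/\sqrt{D/2}\to\theta<\infty$. We use the following limits in probability [11]. If $\theta>1$, then

$$\ell_1/\sqrt{D/2}\to\theta+\theta^{-1},\qquad (u_1^Tu_0)^2\to1-\theta^{-2}.$$

If $\theta\le1$, then $\ell_1/\sqrt{D/2}\to2$. These limits extend from a fixed ratio to a convergent one, because $\ell_1$ and $(u_1^Tu_0)^2=\partial\ell_1/\partial\rho$ are nondecreasing in $\rho$.

Since $\bar\ell_2/\sqrt D\to0$, the ratio $f(x)/\sqrt{D/2}$ tends to $\theta-\theta^{-1}$ in the first case and to $0$ in the second. The loss is

$$\frac{(\operatorname{tr}W)^2}D+\frac kD(\rho^2+f^2)-2\rho f\Big((u_1^Tu_0)^2-\frac1D\Big).$$

After division by $D$, it is uniformly integrable, since $f\le\rho+2\|W\|$. Therefore $R_\delta/D$ tends to $1-1/(2\theta^2)$ if $\theta>1$, and to $\theta^2/2$ otherwise. Both limits are less than $1$, which is a contradiction. ∎
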